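# NON-STATIONARY BANDITS WITH KNAPSACKS: PAYING ONCE FOR MISJUDGING THE REMAINING BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A budgeted learner in a changing world must decide how much to keep for later. Existing bounds against the dynamic optimum charge for this decision in every round, so they can be linear in $T$ even when one season merely repeats. We show that, up to logarithms, it is paid for only once. The *value curve* of a set of rounds gives their best total reward at each budget. Let $D$ be the largest distance, over time, between the curve of the remaining rounds and the matching fraction of the curve of all rounds. We give an algorithm that is told neither a curve, nor $D$, nor the variation $V$. It never exceeds its budgets. For a fixed number of resources and a fixed budget fraction, its regret is $\widetilde O(\sqrt{mT}+m^{1/3}V^{1/3}T^{2/3}+D)$, and this rate is optimal. Given forecasts of the remaining curve with error $\omega$, a second algorithm replaces $D$ by $\omega$. It needs a budget reserve, and we prove that this reserve cannot be set without a bound on $V$. If each round is revealed before the decision, one forecast of the total curve gives regret $O(\omega\log T)$ in any arrival order. The logarithm is necessary.

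## 1 INTRODUCTION

In Bandits with Knapsacks (BwK), every pull earns a reward and uses up limited resources (Badanidiyuru et al., 2018). When the means drift, regret against the best dynamic policy has two parts. One comes from tracking the means. The other comes from placing the budget in the wrong rounds.

Liu et al. (2022) bound the second part by the summed deviations $W_1,W_2$ of the means from their time averages. Anonymous (2027), our starting point, removes the need to know the variation $V$. That work also sharpens the second part to $\Gamma_b$, the reward lost by spending at the same rate in every round. It exhibits two environments, equal on the first half, on one of which any learner loses $\Gamma_b$. It asks what extra regret is unavoidable, and whether a learner can pay no more than that.

Those two bounds measure different things. $\Gamma_b$ counts everything a planner gains by moving budget. The lower bound charges the learner for not knowing what the remaining budget will be worth. If mornings are always poor and evenings are always good, then $\Gamma_b$ is linear in $T$, yet the worth of the remaining budget is predictable to within one day. The difficulty is that a learner makes $T$ spending decisions, and a small misjudgment could cost something at each of them.

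*Does a learner pay for misjudging the remaining budget in every round, or only for its single worst misjudgment?*

Our answer has three parts.

**An optimal bound with no prior knowledge.** The algorithm Steer pays the optimal tracking term plus $\widetilde O(D)$. The discrepancy $D$ is a maximum over time, and changes of opposite sign cancel inside it. It is never larger than $W_1+W_2$. On a seasonal instance it is of the order of one season, even when $\Gamma_b$ and $W_1$ are linear in $T$.

**Forecast errors do not accumulate.** A lasting trend makes $D$ large, and then the learner needs information about the future. The algorithm Anchor accepts any forecasts of the remaining value curve. It pays for their largest error, with no assumption on how the errors are related. Neither algorithm needs smoothness, non-degeneracy, or a finite set of round types.

**Matching lower bounds.** Both rates are optimal up to logarithms. When rounds are revealed before the decision, we also determine the logarithm. We then show that, with exact forecasts and a hard budget, knowing $V$ decides whether sublinear regret is possible.

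## 2 RELATED WORK

Table 1 compares hard-budget bounds against the dynamic optimum. Each has the same tracking term.

*Table 1: The term added to the tracking term, for fixed $d$ and $b$. Example 1 has $n$ seasons.*

| Reference | Told in advance | Added term | On Example 1 |
|---|---|---|---|
| Liu et al. (2022) | $V$ | $O(W_1+W_2)$ | $\Theta(T)$ |
| Anonymous (2027) | nothing | $\Gamma_b$ | $\Theta(T)$ |
| Theorem 1 | nothing | $\widetilde O(D)$ | $\widetilde O(T/n)$ |
| Theorem 3 | forecasts, bounds on $\omega$ and $V$ | $\widetilde O(\omega)$ | $\widetilde O(\omega)$ |

**Non-stationary BwK.** The spend-or-save obstruction is due to Immorlica et al. (2019). One response is to accept a competitive ratio (Fikioris & Tardos, 2023; Zhang & Cheung, 2024). Another is to restrict the comparator. Stradi et al. (2025) make it follow a given spending plan. Braverman et al. (2025; 2026) use a given finite class of nearly paced strategies, and their bounds depend on its size. For pacing over known windows of length $w$, Braverman et al. (2025) pay a term $\sqrt{wT}$. Our comparator is unrestricted, and an unknown period $w$ costs $\widetilde O(w)$.

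**Allocation with forecasts.** Earlier forecasts include a total demand (Lyu & Cheung, 2023), a dual price (An et al., 2024), and a distribution or sample for each round (Jiang et al., 2020; Balseiro et al., 2023a; Feng et al., 2026). In the last group, misspecification is measured round by round and then summed. Balseiro et al. (2023b) analyze dual descent for several input models. In the revealed model our bounds hold on every individual sequence. The standard bound for acting greedily on an approximate value function multiplies the error by the horizon (Singh & Yee, 1994). We replace that factor by a logarithm.

**Tools.** MASTER (Wei & Luo, 2021) is our black box for tracking. Steer builds on approachability (Blackwell, 1956), which Agrawal & Devanur (2014) used for BwK. Its changing metric follows rescaled perceptrons (Cesa-Bianchi et al., 2005; Dadush et al., 2020). Counting updates by a determinant follows Abbasi-Yadkori et al. (2011), and shrinking correction periods are familiar from re-solving (Jasin & Kumar, 2012). Anchor averages maximizers, as the Steiner point does in convex body chasing (Bubeck et al., 2020). Its potential is a polar volume, as in the universal barrier (Nesterov & Nemirovskii, 1994).

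## 3 PROBLEM SETTING

We use the model of Liu et al. (2022) and Anonymous (2027). There are $m$ arms, one of them a null arm, and $d$ resources. Each resource has budget $B=bT\ge2$, where $b\in(0,1]$. Outcome tables have entries in $[0,1]$ and are independent across rounds. Their means $\mu_t\in[0,1]^m$ and $C_t\in[0,1]^{d\times m}$ are fixed in advance. The learner sees only the reward $R_t$ and consumption $Z_t$ of the arm it pulls. The first pull that exceeds a budget ends play and earns nothing.

$\mathrm{OPT}$ is the expected reward of the best policy that knows all the distributions. Regret is $\mathrm{OPT}$ minus the learner's reward. Let $V$ be the sum over $t$ of the largest change in an entry of $(\mu_t,C_t)$. The *tracking term* is
$$\mathcal R=\sqrt{mT}+m^{1/3}V^{1/3}T^{2/3}.$$
The notation $\widetilde O$ hides polynomial factors in $d$, $1/b$ and $\log(mT/\delta)$, where $\delta$ is the failure probability.

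We also treat the *revealed model* of online resource allocation. There, outcomes equal their means, and $(\mu_t,C_t)$ is shown before the choice in round $t$.

**Value curves.** For an interval $I$ and a budget vector $c\ge0$, put
$$\mathrm{LP}_I(c)=\max\Big\{\sum_{t\in I}\mu_t^\top x_t:\ x_t\in\Delta_m,\ \sum_{t\in I}C_tx_t\le c\Big\}.$$
We work with the region under this curve. Let $k=d+1$ and $G=2\sqrt k$, and write $|\cdot|$ for the Euclidean norm. Define
$$Y_t=\{(r,c)\in\mathbb R^k:\ -1\le r\le\mu_t^\top x\ \text{ and }\ C_tx\le c\le2\cdot\mathbf 1\ \text{ for some }x\in\Delta_m\}.$$
This convex set contains $0$ and lies in the ball of radius $G$. The Minkowski sum $Y_I=\sum_{t\in I}Y_t$ equals
$$\{(r,c):\ 0\le c\le2|I|\mathbf 1,\ -|I|\le r\le \mathrm{LP}_I(c)\}.$$

Write $h_t(u)=\max_{y\in Y_t}\langle u,y\rangle$ and $h_I=\sum_{t\in I}h_t$ for the support functions. The Hausdorff distance $d_H$ between convex sets is the largest difference of their support functions on unit vectors. Two value curves that differ by at most $\omega$ at every budget have regions within distance $\omega$.

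Let $K=Y_{[T]}/T$. The *discrepancy* is
$$D=\max_t d_H\big(Y_{(t,T]},(T-t)K\big).$$
It is the worst error of the guess that the remaining rounds look like the average. It implies $\big|h_I(u)-|I|h_K(u)\big|\le2D|u|$ for every interval $I$.

A *forecast sequence with error $\omega$* supplies, after each round $t\ge0$, a compact convex set $\widehat Y_t$ with $d_H(\widehat Y_t,Y_{(t,T]})\le\omega$. Forecasts may be fixed in advance or computed from past play.

**Example 1 (Seasons).** Take $b=1/2$ and one real arm that consumes one unit. Its mean reward alternates between $1/4$ and $3/4$ over $2n$ equal stretches. Then
$$\Gamma_b:=\mathrm{LP}_{[T]}(B\mathbf 1)-\sum_t\mathrm{LP}_{\{t\}}(b\mathbf 1)=T/8,$$
whereas $V\le n$ and $D=O(T/n)$.

## 4 STEER AND ANCHOR

Both algorithms change their prices only polylogarithmically many times. Between changes they face ordinary non-stationary bandit problems. Tracking error and value error are each charged once per change.

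### 4.1 PROBES

A direction $v=(v_0,\dots,v_d)$ prices the reward and the resources. Under $v$, the *recorded outcome* $y_t$ is $(R_t,Z_t)$ with two changes. The reward is replaced by $-1$ if $v_0<0$. Consumption $j$ is replaced by $2$ if $v_j>0$. The record never overstates reward or understates consumption. The best arm has mean score $\mathbb E\langle v,y_t\rangle=h_t(v)$.

A *probe* in direction $v$ runs a fresh copy of MASTER with UCB1 on the score $\langle v,y_t\rangle$, rescaled to $[0,1]$. In the revealed model it pulls an arm with the best score. A null pull outside a probe records $0$. We write $y_I=\sum_{t\in I}y_t$.

### 4.2 STAGES AND BLOCKS

Set
$$\ell=\lceil k\ln(1+T^2)\rceil,\qquad \alpha=\frac{1}{10^6\ell},\qquad Q=\frac{3\ell}{\alpha},\qquad q=\sqrt{8Q},\qquad \kappa=\frac b{16qQ}.$$
Then $2\alpha q\le1/100$. Write $\|x\|_A=\sqrt{x^\top Ax}$.

A stage tries to make $n$ outcomes add up to a target $w$. It pushes against its residual $x$ in a metric that widens wherever the steps have been large.

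> **Stage$(n,w)$.** Set $a=G+|w|/n$, $A=a^2I$ and $x=0$. Repeat until $n$ rounds are used:
> 1. Let $\rho^2$ be the least eigenvalue of $A$, with a unit eigenvector $\mathbf e$ such that $\langle\mathbf e,x\rangle\ge0$. Start a probe in direction $v=-A^{-1}(x+\rho\mathbf e)$.
> 2. After each round, let $\zeta$ be the sum of $y_t-w/n$ over this probe. Let $\xi$ be the Euclidean projection of $\zeta$ onto $\{\langle v,\cdot\rangle\ge0\}$. End the probe when $\|\xi\|_{A^{-1}}\ge1$ or the stage is over.
> 3. Set $x\leftarrow x+\xi$ and $A\leftarrow A+\alpha\xi\xi^\top$.
>
> Return $x$ and the *radius* $\rho=\sqrt{\lambda_{\min}(A)}$.

The final residual can be large, but only along directions in which the learner has been able to move both ways. A shorter stage can therefore cancel it.

> **Block$(N,z)$.** Set $x=0$. While $N'\ge2Q$ of the $N$ rounds remain, put $n=\lceil N'/2\rceil$ and replace $x$ by the residual of Stage$(n,nz-x)$. Play the null arm in the rounds left over. Return the total recorded outcome $y$ and the radius $\rho$ of the first stage, or $\rho=0$ if there was no stage.

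### 4.3 LEARNING THE TARGET

If the reward target is too low, the learner can move in every direction, so the radius is large. Steer raises its target by that radius. It never estimates the whole curve.

> **Algorithm 1: Steer.** Input: $T,B,\delta$. Set $r=0$. While the number $t$ of elapsed rounds is below $T$:
> 1. Set $N=1+\lfloor\frac\kappa2\min\{t,T-t\}\rfloor$. Run Block$(N,(r,b\mathbf 1))$ to get $y$ and $\rho$.
> 2. Set $\mathrm{val}=y_0-b^{-1}\max_{j\ge1}(y_j-bN)_+$.
> 3. Replace $r$ by $\min\{r,\mathrm{val}/N\}+\rho/N$, clipped to $[0,1]$.
>
> As soon as the real use of some resource exceeds $B-1$, play the null arm to the end.

### 4.4 USING FORECASTS

Steer corrects a mistake later, because later rounds offer the same choices. Under a trend they may not. Anchor instead draws directions from a law chosen so that the target stays nearly reachable in any arrival order.

Set $M=13GT$ and $J=\lceil4k\ln M\rceil$.

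> **Algorithm 2: Anchor.** Input: $T,B,\delta$, forecasts, and a reserve $S\in[0,B/2]$. Put $b'=(B-S)/T$. Choose $z\in\widehat Y_0$ maximizing $z_0-\frac2{b'}\max_{j\ge1}(z_j-b'T)_+$. Maintain
> $$\widehat\psi_t(u)=h_{\widehat Y_t}(u)+\langle u,y_{[t]}-z\rangle,\qquad \theta_t=\mathrm{dist}(z-y_{[t]},\widehat Y_t)=\max_{|u|\le1}\big(-\widehat\psi_t(u)\big).$$
> Run epochs one after another. In an epoch that starts after round $t_0$:
> 1. Set $\theta=\theta_{t_0}$, $\gamma=(\theta+1)/J$ and $\varphi(u)=\widehat\psi_{t_0}(u)+(\theta+\gamma)|u|$.
> 2. *Revealed model, fractional pulls.* Let $\nu$ have density proportional to $e^{-\varphi}$. Record $y_t=\mathbb E_{v\sim\nu}\nabla h_t(v)\in Y_t$, and play a mixture at least as good as $y_t$.
> 3. *Bandit model.* Let $\nu$ be the law on at most $2k+1$ directions given by Lemma 13. Start one probe for each direction. In each round, draw $v\sim\nu$ and let that probe play.
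> 4. End the epoch at the first $t$ with $\theta_t\ge\theta+3\gamma$.

## 5 MAIN RESULTS

**Theorem 1 (No prior knowledge).** *Steer respects every budget on every sample path. With probability at least $1-\delta$, its regret is*
$$\widetilde O\big(\sqrt{mT}+m^{1/3}V^{1/3}T^{2/3}+D\big).$$
*In the revealed model Steer is deterministic, and its regret is $O\big((d\log T)^{10}b^{-5}(D+\sqrt d)\big)$ on every sequence.*

Lemma 7 gives $D\le W_1+W_2$. Up to the hidden factors, Theorem 1 therefore contains the bound of Liu et al. (2022), without knowledge of $V$. Neither of $D$ and $\Gamma_b$ bounds the other. A free arm whose reward drops once, at $T/2$, has $\Gamma_b=0$ and linear $D$. Example 1 shows the opposite case.

**Corollary 2 (Unknown seasons).** *Each of the following holds with probability at least $1-\delta$.*

*(a) If the means have period $w$, Steer has regret $\widetilde O(\mathcal R+w)$.*

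*(b) In the revealed model, draw the rounds independently from laws of period $w$. Let an adversary replace $n$ rounds and move every round by at most $w$ places. Steer has regret $\widetilde O(\sqrt T+w+n)$.*

On Example 1 with $n=T^{1/4}$ seasons, the regret is $\widetilde O(T^{3/4})$. Both earlier bounds in Table 1 are linear there.

**Theorem 3 (Forecast errors do not accumulate).** *Suppose the forecasts have error $\omega$. Anchor is told neither $\omega$ nor $V$. Run for all $T$ rounds, it earns at least $\mathrm{OPT}-O((E+S)/b)$ and uses at most $B-S+8E$ of each resource, where:*

*(a) $E=\widetilde O(\mathcal R+\omega)$ in the bandit model, with probability at least $1-\delta$;*

*(b) $E=O\big(k^4(\omega+\sqrt k)\log(kT)\big)$ in the revealed model with fractional pulls, on every sequence.*

With $S=0$, both the regret and the overspending are small, with no tuning. For a hard budget, compute $E$ from upper bounds on $\omega$ and, in case (a), on $V$. Take $S=8E+1$ and add the stopping rule of Steer. On the event of the theorem the rule never fires, and the regret is $O(E/b)$. If $8E+1>B/2$, this bound is trivial.

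The proof charges each epoch to a volume. An epoch can end only if the future has lost much of its flexibility in some direction. That loss multiplies the volume of a polar body by a constant, which can happen only $O(k\log(kT))$ times.

**Corollary 4 (One curve, any order).** *In the revealed model with fractional pulls, suppose the learner is told $\omega\ge1$ and one convex set within distance $\omega$ of $Y_{[T]}$. For fixed $d$ and $b$, it can respect the hard budget and have regret $O(\omega\log T)$, whatever the order of the rounds.*

The forecast need not say when the good rounds come. Consider a random campaign with arbitrary correlations, whose offline value curve lies within $\omega$ of a fixed curve with high probability. One independent earlier campaign is then a forecast with error $2\omega$. So whenever the offline curve concentrates, an online policy attains it, up to $\log T$ times the fluctuation.

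**Theorem 5 (Regret lower bounds).** *Let $d=1$ and $b=1/2$, and let $T$ be even.*

*(a) Let $m\ge3$, $1\le V\le T/m$ and $0\le D\le T$. Every bandit algorithm, even one told these numbers, has expected regret $\Omega(\mathcal R+D)$ on some instance with variation at most $V$ and discrepancy at most $D$. The term $\mathcal R$ remains with exact forecasts.*

*(b) Let $\omega\le T/12$ be a positive integer. There are instances with $V\le4$ whose sets $Y_{[T]}$ are pairwise within $\omega$, such that every algorithm has expected regret at least*
$$\frac\omega{16}\Big\lfloor\log_2\frac T{6\omega}\Big\rfloor$$
*on one of them. This holds in the revealed model with fractional pulls. It also holds when the algorithm is given a suitable forecast sequence with error $2\omega$.*

The minimax regret in Corollary 4 is therefore $\Theta(\omega\log T)$ for $1\le\omega\le T^{0.99}$. The construction nests the spend-or-save choice at $\log(T/\omega)$ price scales. Each scale costs order $\omega$, yet all scales together move the curve by only $\omega$.

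**Proposition 6 (The reserve needs $V$).** *Let $d=1$ and $b=1/2$, let $T$ be even, and give the learner exact forecasts and a hard budget. There is an instance with $V\le1$ and the following property. A bandit algorithm with expected regret at most $\varrho\le T/40-1$ on it has expected regret at least $T/4$ on another instance with the same forecasts and $V\le16\varrho+9$.*

So without a bound on $V$, no algorithm has sublinear regret on all instances with $V=o(T)$ and exact forecasts. With such a bound, Theorem 3 gives one. Steer avoids this obstacle because it spends nearly evenly, so it can run out only near the end.

## 6 CONCLUSIONS

Up to logarithms, the cost of placing a budget over time is the worst single error in the value of the remaining rounds. This holds with no prior knowledge when the error is measured against the average curve, and it holds for arbitrary forecasts. The results are theoretical. The factors in $d$, $1/b$ and, outside Theorem 3(b), $\log T$ are large, and we make no efficiency claim for Anchor. We do not know whether one bandit algorithm can attain $\widetilde O(\mathcal R+\min\{D,\Gamma_b\})$.

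## A BENCHMARK AND PROBE BOUNDS

For $0<\beta\le1$ put $f(\beta)=\max\{r:(r,\beta\mathbf 1)\in K\}\in[0,1]$, and let $f^*=f(b)$. The set $K$ contains $0$. It is closed under lowering the reward as far as $-1$ and raising any consumption as far as $2$.

Let $\bar\mu,\bar C$ be the time averages of the means. Put $W_1=\sum_t\|\mu_t-\bar\mu\|_\infty$ and $W_2=\sum_t\|C_t-\bar C\|_1$, where $\|\cdot\|_1$ is the largest absolute column sum.

**Lemma 7.** *Every $(r,c)\in K$ has $r\le f(\beta)+\beta^{-1}\max_j(c_j-\beta)_+$. Also $\mathrm{OPT}\le Tf^*+1/b$ and $D\le W_1+W_2$.*

*Proof.* Let $o=\max_j(c_j-\beta)_+$. Scaling $(r,c)$ by $\beta/(\beta+o)$ gives $r\le(1+o/\beta)f(\beta)$, which proves the first claim.

Include the comparator's last pull in its totals. Its expected reward and consumption then form a point of $TK$ with consumption at most $B+1$. The first claim now gives the second.

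Let $\bar h$ be the support function built from $(\bar\mu,\bar C)$. On unit vectors, $|h_t-\bar h|\le\|\mu_t-\bar\mu\|_\infty+\|C_t-\bar C\|_1$. The function $h_{(t,T]}-(T-t)h_K$ is a combination of the functions $h_s-\bar h$ with coefficients in $[-1,1]$. This gives the third claim. □

We analyze each algorithm as if it ran for $T$ rounds and ignored the budget. The real run agrees with this one until it stops.

We use one external upper bound, the main theorem of Wei & Luo (2021) with UCB1 as the base algorithm. Take $T$ rounds of an $m$-armed bandit with rewards in $[0,1]$ and means fixed in advance, of variation at most $V$. Without knowing $V$, MASTER has dynamic regret $\widetilde O(\mathcal R)$ with probability at least $1-\delta$.

**Lemma 8 (Probes).** *There is $\varepsilon_0=\widetilde O(\mathcal R)$, with $\varepsilon_0\ge G$, such that the following hold together with probability at least $1-\delta$. For all intervals $I$ and all $u$,*
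$$\langle u,y_I\rangle\le h_I(u)+\varepsilon_0|u|.\tag{1}$$
*Take any probe with direction $v$ that plays each round with probability $p$. Let $I$ be any initial part of its lifetime, and let $y^v$ be its recorded total on $I$. Then*
$$\langle v,y^v\rangle\ge p\,h_I(v)-\varepsilon_0|v|,\qquad \langle u,y^v\rangle\le p\,h_I(u)+\varepsilon_0|u|,\tag{2}$$
*where $u$ ranges over $2k$ vectors fixed when the probe starts.*

*Proof.* Given the past, the direction and the arm, the mean of $y_t$ lies in $Y_t$. Apply Azuma's inequality to each coordinate and each interval. This puts $y_I$ within $\widetilde O(\sqrt T)$ of $Y_I$, which gives (1).

For (2), condition on the history before the probe. Draw in advance, up to round $T$, the coins that assign rounds to it, and condition on them too. Its rounds then form a bandit problem with means fixed in advance. The scores lie in an interval of length at most $\|v\|_1$, and their variation is at most $\|v\|_1V$. Pad this problem to $T$ rounds by repeating its last distribution.

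The MASTER bound and Azuma's inequality bound the sum of the mean gaps by $\widetilde O(\mathcal R)|v|$. Gaps are nonnegative, so the same bound holds on every prefix. Azuma's inequality then gives both parts of (2), with the sum of $h_t$ over the probe's own rounds in place of $p\,h_I$. Hoeffding's inequality for the coins replaces that sum by $p\,h_I$. Take a union bound over prefixes and over the at most $(2k+1)T$ probes. □

In the revealed model we set $\varepsilon_0=G$. Then (1) always holds, and so does (2) with $p=1$.

## B ONE STAGE

The next lemma is deterministic. In every direction, it makes the residual a small fraction of the total movement. Index the probes of a stage by $j$, and let $n_j$ be their lengths.

**Lemma 9 (Balance).** *A stage uses at most $Q$ probes. Let $x,A,\rho$ be its final values. For every unit vector $u$,*
$$\max\{|\langle u,x\rangle|,\ q\rho\}\le2qa+\frac1{48}\sum_j\langle u,\xi_j\rangle_+.\tag{3}$$
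*Every probe satisfies $\langle v_j,\xi_j\rangle\le4q\rho|v_j|$.*

*Proof.* Let $A_j,x_j,\rho_j,\mathbf e_j$ be the values at the start of probe $j$. Projection is 1-Lipschitz, so one round moves $\xi$ by at most $a$. Since $A_j\succeq a^2I$, we get $\|\xi_j\|_{A_j^{-1}}\le2$ and $|\xi_j|\le n_ja$.

Every probe but the last multiplies $\det A$ by at least $1+\alpha$. Also $A\preceq a^2(1+T^2)I$. So there are at most $1+\ell/\ln(1+\alpha)\le Q$ probes.

We have $\langle v_j,\xi_j\rangle\ge0$ and $\|\rho_j\mathbf e_j\|_{A_j^{-1}}=1$. Together they give $x_j^\top A_j^{-1}\xi_j\le2$. Hence a probe raises $\|x\|^2_{A^{-1}}$ by at most $4+4$, and enlarging $A$ can only lower it. So $\|x\|_{A^{-1}}\le q$ at all times. In particular, the left side of (3) is at most $q\|u\|_A$.

Put $\Sigma=\sum_j|\langle u,\xi_j\rangle|$ and $P=\sum_j\langle u,\xi_j\rangle_+$. Since $|\langle u,\xi_j\rangle|\le2\|u\|_{A_j}\le2\|u\|_A$,
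$$\|u\|_A^2=a^2+\alpha\sum_j\langle u,\xi_j\rangle^2\le a^2+2\alpha\|u\|_A\Sigma.$$
As $\|u\|_A\ge a$, this gives $\|u\|_A\le a+2\alpha\Sigma$. Moreover $\Sigma=2P-\langle u,x\rangle\le2P+q\|u\|_A$. Therefore
$$q\|u\|_A\le qa+\frac{2P+q\|u\|_A}{100},$$
which gives (3).

Finally, $\langle v_j,\xi_j\rangle\le2\|x_j+\rho_j\mathbf e_j\|_{A_j^{-1}}\le4q$. The choice of sign of $\mathbf e_j$ gives $|v_j|\ge|\langle\mathbf e_j,v_j\rangle|\ge1/\rho_j\ge1/\rho$. □

## C BLOCKS AND THE PROOF OF THEOREM 1

Work on the event of Lemma 8, and put $\varepsilon=\varepsilon_0+2D$. For a probe with $n_j$ rounds and total $y^j$, and for every unit $u$,
$$\langle u,y^j\rangle\le n_jh_K(u)+\varepsilon,\qquad \langle u_j,y^j\rangle\ge n_jh_K(u_j)-\varepsilon\quad\text{where }u_j=v_j/|v_j|.\tag{4}$$
The first inequality also holds for a whole block.

**Lemma 10 (One block).** *Run Block$(N,z)$ with $z=(r,b\mathbf 1)$ and $r\in[0,1]$. Put $U=N(f^*-r)_+$, $X=N(r-f^*)_+$ and $\beta=Q\varepsilon+X$. Then*
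$$|y-Nz|\le5\ell\beta,\qquad \kappa U-\varepsilon\le\rho\le(U+\beta)/q.$$

*Proof.* If $N<2Q$, then $y=0$ and $\rho=0$, and the claims are immediate. So assume there is a stage.

Let $\bar z$ be the point of $K$ nearest to $z$. Then $N|z-\bar z|\le X$. For unit $u$, put $F(u)=h_K(u)-\langle u,\bar z\rangle\in[0,2G]$.

*Invariant.* We show that a stage of length $n$ receives a residual $x^-$ with
$$|\langle u,x^-\rangle|\le nF(u)+\beta\quad\text{for all unit }u.\tag{5}$$
This holds in the first stage, where $x^-=0$. Suppose it holds for the current stage. Here $\zeta_j=y^j-n_jz+(n_j/n)x^-$. Put $\epsilon_j=\varepsilon+(n_j/n)(X+\beta)$, so that $\sum_j\epsilon_j\le2\beta$. By (4) and (5),
$$\langle u,\zeta_j\rangle\le2n_jF(u)+\epsilon_j,\qquad \langle u_j,\zeta_j\rangle\ge-\epsilon_j.$$
The second inequality says that $|\xi_j-\zeta_j|\le\epsilon_j$. Hence $\sum_j\langle u,\xi_j\rangle_+\le2nF(u)+4\beta$.

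By (5), $|x^-|\le2Gn+\beta$. Since $n\ge Q$ and $\beta\ge QG$, we get $a\le4G+\beta/n\le5\beta/Q$, and so $2qa\le\beta/2$. Now (3) gives
$$\max\{|\langle u,x\rangle|,\ q\rho\}\le nF(u)/24+\beta.\tag{6}$$
The next stage has length at least $n/3$, so it satisfies (5).

*Total error.* In each stage, the recorded total minus $nz$ equals $\sum_j\zeta_j-x^-$. This is within $2\beta$ of $x-x^-$. These differences telescope over at most $\ell$ stages. The last stage has $n\le2Q$, so its residual has norm at most $2\beta$ by (6). The null rounds add at most $2Q|z|\le\beta$. The total error is at most $(2\ell+3)\beta\le5\ell\beta$.

*Upper bound on the radius.* Put $g=f^*-r$. If $g\ge0$, an outer unit normal $u$ of $K$ at $(f^*,b\mathbf 1)$ has $F(u)\le g$. If $g<0$, the unit vector along $z-\bar z$ has $F(u)=0$. In both cases, (6) for the first stage gives $q\rho\le U+\beta$.

*Lower bound on the radius.* We may assume $g>0$. The point $(1-g/2)(f^*,b\mathbf 1)$ lies in $K$. Its reward is at least $r+g/2$, and each of its consumptions is $b-bg/2$. So $K$ contains the ball of radius $bg/2$ around $z$, and $F\ge bg/2$.

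Some probe of the first stage has $n_j\ge N/(2Q)$. For that probe, Lemma 9 and (4) give
$$4q\rho\ge\langle u_j,\xi_j\rangle\ge\langle u_j,\zeta_j\rangle\ge\frac{bU}{4Q}-\varepsilon.\qquad\square$$

*Proof of Theorem 1.* Primes refer to the next block. The block lengths satisfy $N'\le(1+\kappa/2)N+1$. Clipping $r$ to $[0,1]$ increases neither $(r-f^*)_+$ nor $(f^*-r)_+$.

The quantity $\mathrm{val}$ is $(2/b)$-Lipschitz in $y$, and $y$ is within $\varepsilon$ of $NK$. Lemmas 7 and 10 therefore give
$$Nr-10\ell\beta/b\le\mathrm{val}\le Nf^*+2\varepsilon/b.$$

*The target is never much too high.* Before clipping,
$$N(r'-f^*)\le\min\{N(r-f^*),\,2\varepsilon/b\}+(U+\beta)/q\le2\varepsilon/b+\beta/q.$$
So $X'\le4\varepsilon/b+2(Q\varepsilon+X)/q+1$. The first block has $X=0$. By induction, $X\le Q\varepsilon/b$ in every block. Hence $\beta\le\bar\beta:=2Q\varepsilon/b$.

*The target is never much too low.* Before clipping,
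$$N(f^*-r')\le U+10\ell\beta/b-\rho\le(1-\kappa)U+11\ell\bar\beta/b.$$
So $U'\le(1-\kappa/2)U+23\ell\bar\beta/b$. The first block has $U\le1$. By induction, $U\le46\ell\bar\beta/(b\kappa)$ in every block.

*Summing.* Each block total is within $5\ell\bar\beta+U+X$ of $N(f^*,b\mathbf 1)$. Since $N>\frac\kappa2\min\{t,T-t\}$, there are $O(\ell/\kappa)$ blocks. At every block boundary $t$ we thus have
$$|y_{[t]}-t(f^*,b\mathbf 1)|\le E_1,\qquad E_1=O\big(\ell^2\bar\beta/(b\kappa^2)\big)=O(\ell^{10}b^{-4}\varepsilon).$$

*Stopping.* One pull uses at most one unit of each resource, so the stopping rule keeps every budget. If the rule never fires, the reward is at least $Tf^*-E_1$. Suppose it fires in the block $(t,t+N]$. Then $bT-1<bt+E_1+N$ and $N\le1+\frac b2(T-t)$. So $T-t\le2(E_1+2)/b$. The reward is at least $tf^*-E_1\ge Tf^*-O(E_1/b)$.

By Lemma 7, the regret is $O(\ell^{10}b^{-5}\varepsilon)$. This proves the theorem in both models. □

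*Proof of Corollary 2.* For unit $u$, we have $h_t(u)\in[0,G]$, and $h_t$ is $G$-Lipschitz. Under period $w$, each interval sum of $h_t(u)$ is within $Gw$ of its length times the average over a period. So $D\le2Gw$, which gives (a).

For (b), the same argument applies to $\mathbb Eh_t(u)$. Hoeffding's inequality on a $1/T$-net of the unit sphere adds $\widetilde O(\sqrt T)$. Each replacement adds at most $G$ to $D$. The reordering exchanges at most $w$ rounds across any cut, so it adds at most $Gw$. Apply Theorem 1 to the resulting sequence. □

## D THE VOLUME ARGUMENT

We first show that Anchor ends near its target $z$. If $\omega>GT$, any play ends within $3\omega$ of $z$, whatever direction laws are used. So assume $\omega\le GT$. Then $|\widehat\psi_t(u)|\le4GT|u|$ and $\theta_t\le4GT$. In each epoch $\varphi$ is convex and positively homogeneous, with
$$\gamma|u|\le\varphi(u)\le M|u|.$$

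From here on, put $\varepsilon=\omega+\varepsilon_0$ and $\eta=1/(6e^7k^2)$. Let
$$\psi_t(u)=h_{(t,T]}(u)+\langle u,y_{[t]}-z\rangle$$
be the true version of $\widehat\psi_t$. The two differ by at most $\omega|u|$.

Call an epoch *anchored* if, for each of its rounds $t$, there is $s\in\mathbb R^k$ such that, for all $u$,
$$\langle u,s\rangle\le\psi_t(u)+(\theta+\gamma)|u|\qquad\text{and}\qquad|\langle u,s\rangle|\le\eta\,\varphi(u).\tag{7}$$
The first condition says that $z+s$ can still be reached to within $\theta+\gamma$. The second says that $s$ is small compared with the flexibility at the start of the epoch.

**Lemma 11 (Few epochs).** *Let $\gamma^*\ge2\varepsilon$. If (1) holds and every epoch with $\gamma\ge\gamma^*$ is anchored, then $|y_{[T]}-z|=O(J\gamma^*)$.*

*Proof.* One round changes $\theta_t$ by at most $2\omega+2G\le2\varepsilon$. To each epoch attach
$$\chi(u)=\varphi(u)+k\gamma|u|,\qquad \mathcal L=\{u:\chi(u)\le1\}.$$
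Then $(k+1)\gamma|u|\le\chi(u)\le M|u|$.

Take an epoch with $\gamma\ge\gamma^*$ whose test fires at $t_1$. Primes refer to the quantities computed at $t_1$. We have $\theta+3\gamma\le\theta'\le\theta+4\gamma$, so $\gamma'\le(1+4/J)\gamma$. We show that $\mathrm{vol}\,\mathcal L'\ge e\cdot\mathrm{vol}\,\mathcal L$.

*The body barely shrinks.* By (1), $\widehat\psi_{t_1}(u)\le\widehat\psi_{t_0}(u)+2\varepsilon|u|$. Since $J\ge4(k+1)$,
$$\chi'(u)\le\chi(u)+6\gamma|u|\le(1+6/k)\chi(u).$$
So $\mathcal L'\supseteq\mathcal L/(1+6/k)$.

*The body gains a distant point.* Choose a unit $u$ with $\widehat\psi_{t_1}(u)=-\theta'$. Then $\chi'(u)=(k+1)\gamma'\le3k\gamma$, so $p=u/(3k\gamma)$ lies in $\mathcal L'$. Take $s$ from (7) at time $t_1$. Then
$$\langle u,s\rangle\le-\theta'+\omega+\theta+\gamma\le-\gamma,$$
so $|\langle p,s\rangle|\ge1/(3k)$. On $\mathcal L$ we have $|\langle\cdot,s\rangle|\le\eta$. Hence every chord of $\mathcal L$ parallel to $p$ has length at most $6k\eta|p|$.

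*Comparing volumes.* Let $\Pi$ be the $(k-1)$-dimensional volume of the projection of $\mathcal L$ along $p$. Then $\mathrm{vol}\,\mathcal L\le6k\eta|p|\Pi$. The projection of $\mathcal L'$ has volume at least $e^{-6}\Pi$. The chord length of $\mathcal L'$ is a concave function on this projection, and it is at least $|p|$ at the origin. The region under its graph contains a cone of height $|p|$. Therefore
$$\mathrm{vol}\,\mathcal L'\ge e^{-6}\Pi|p|/k\ge e\cdot\mathrm{vol}\,\mathcal L.$$

*Counting.* The value of $\gamma$ starts at $1/J$ and increases from epoch to epoch. As long as $\gamma<\gamma^*$, we have $\theta_t+1\le J\gamma^*+3\gamma^*+2\varepsilon\le2J\gamma^*$ throughout the epoch. Once $\gamma\ge\gamma^*$, the body $\mathcal L$ lies between the balls of radii $1/M$ and $1$. So the test fires at most $k\ln M\le J/4$ more times. Each of these epochs, and the final one, multiplies $\theta+1$ by at most $1+4/J$. Hence $\theta_T=O(J\gamma^*)$. Finally, $|y_{[T]}-z|\le\theta_T+\omega$. □

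## E DIRECTION LAWS AND THE PROOF OF THEOREM 3

Fix an epoch, and put $\varphi^\circ(u)=\psi_{t_0}(u)+(\theta+\gamma)|u|$. Then
$$|\varphi^\circ(u)-\varphi(u)|\le\omega|u|\le(\omega/\gamma)\varphi(u).$$

**Lemma 12 (Revealed rounds).** *In the revealed model, every epoch with $\gamma\ge2k\varepsilon/\eta$ is anchored.*

*Proof.* Expectations are over $v\sim\nu$. All functions below are Lipschitz, so their gradients exist almost everywhere. Put $s=\mathbb E\nabla\varphi^\circ$.

In round $t$, the function $\psi$ decreases by $h_t-\langle\cdot,y_t\rangle$. This has mean gradient zero, by the choice of $y_t$. So throughout the epoch, $s$ is the mean gradient of $\psi_t+(\theta+\gamma)|\cdot|$. Any convex, positively homogeneous function $H$ satisfies $\langle u,\nabla H(v)\rangle\le H(u)$. This gives the first part of (7).

Integration by parts gives $\mathbb E\nabla H=\mathbb E[H\nabla\varphi]$ for every Lipschitz $H$. Take $H=1$, then $H=\varphi$, then $H=\varphi^\circ-\varphi$. We obtain
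$$\mathbb E\nabla\varphi=0,\qquad\mathbb E[\varphi\nabla\varphi]=0,\qquad s=\mathbb E[(\varphi^\circ-\varphi)\nabla\varphi].$$
Also $\mathbb E\varphi=k$, because the volume of $\{\varphi\le r\}$ is proportional to $r^k$. Therefore
$$|\langle u,s\rangle|\le\frac\omega\gamma\mathbb E\big[\varphi\,|\langle u,\nabla\varphi\rangle|\big]=\frac{2\omega}\gamma\mathbb E\big[\varphi\,\langle u,\nabla\varphi\rangle_+\big]\le\frac{2k\omega}\gamma\varphi(u)\le\eta\,\varphi(u).\qquad\square$$

Bandit probes are only approximate maximizers, so we need a law that controls finite differences. Let $p_0,\dots,p_k$ span a simplex of largest volume in $\{\varphi\le1\}$. Put
$$u_i=p_i-p_0,\qquad \mathcal W=\{\pm u_1,\dots,\pm u_k\},\qquad \eta'=\frac{\eta}{4k},\qquad n_*=\Big\lceil\frac{32k^2}{\eta'^2}\ln\frac{20kMJ}{\eta'}\Big\rceil.$$
Note that $|p_i|\le1/\gamma$ and $|u_i|\le2/\gamma$.

**Lemma 13 (A flat law).** *There is a law $\nu$ on at most $2k+1$ points of norm at most $5n_*/\gamma$ such that*
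$$\mathbb E_{v\sim\nu}[\varphi(v+w)-\varphi(v)]\le\eta'\quad\text{for every }w\in\mathcal W.$$

*Proof.* Consider the vectors $(\varphi(v+w)-\varphi(v))_{w\in\mathcal W}$ with $|v|\le5n_*/\gamma$. They form a compact subset of $\mathbb R^{2k}$. By Carathéodory's theorem, it suffices that its convex hull contains a point with all coordinates at most $\eta'$. Suppose it does not. Separation then gives a law $\pi$ on $\mathcal W$ such that
$$\mathbb E_{w\sim\pi}\varphi(v+w)>\varphi(v)+\eta'\quad\text{whenever }|v|\le5n_*/\gamma.$$

Put $\tau=\eta'n_*/(4k)$ and $c=\tau(kp_0+p_1+\dots+p_k)$. Start a random walk at $c-n_*\mathbb E_\pi w$, and take $n_*$ independent steps from $\pi$. The walk stays within radius $5n_*/\gamma$. Since $\varphi\ge0$, its endpoint $v_*$ satisfies $\mathbb E\varphi(v_*)>\eta'n_*$.

On the other hand, $v_*=c+\sum_iX_iu_i$, where each $X_i$ is a centered sum of $n_*$ independent variables in $[-1,1]$. We can write
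$$v_*=\sum_{i\ge1}(\tau+X_i)p_i+\Big(k\tau-\sum_iX_i\Big)p_0.$$
If every $|X_i|\le\tau$, these coefficients are nonnegative and sum to $2k\tau$. Then $\varphi(v_*)\le2k\tau=\eta'n_*/2$.

By Hoeffding's inequality, the other case has probability at most $2ke^{-\tau^2/(2n_*)}\le\eta'/(10MJ)$. In that case $\varphi(v_*)\le5n_*M/\gamma\le5n_*MJ$. Hence $\mathbb E\varphi(v_*)\le\eta'n_*$, a contradiction. □

**Lemma 14 (Bandit rounds).** *On the event of Lemma 8, every epoch with $\gamma\ge12(2k+1)n_*\varepsilon/\eta'$ is anchored.*

*Proof.* Fix a round $t$ of the epoch. Put $I=(t_0,t]$ and
$$H(u)=h_{(t,T]}(u)+\langle u,y_{[t_0]}-z\rangle+(\theta+\gamma)|u|.$$
Then $\varphi^\circ=h_I+H$ and $\psi_t+(\theta+\gamma)|\cdot|=H+\langle\cdot,y_I\rangle$. For each $v$ in the support of $\nu$, choose a subgradient $g_v$ of $H$ at $v$. Put $s=y_I+\mathbb E_\nu g_v$. The first part of (7) holds because $\langle u,g_v\rangle\le H(u)$.

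Let $w\in\mathcal W$. Apply (2) with $u=v+w$, and use $|v|+|v+w|\le12n_*/\gamma$. This gives
$$\langle w,y^v\rangle\le\nu(v)\big[h_I(v+w)-h_I(v)\big]+12n_*\varepsilon_0/\gamma.$$
Also $\langle w,g_v\rangle\le H(v+w)-H(v)$. Sum over the support of $\nu$, and replace $\varphi^\circ$ by $\varphi$. By Lemma 13,
$$\langle w,s\rangle\le\eta'+\frac{12n_*}\gamma\big(\omega+(2k+1)\varepsilon_0\big)\le2\eta'.$$

The simplex has largest volume, so every point of $\{\varphi\le1\}$ has barycentric coordinates in $[-1,1]$. The origin is one such point. Subtracting its coordinates shows that every $u$ with $\varphi(u)\le1$ equals $\sum_ic_iu_i$ with $|c_i|\le2$. So $|\langle u,s\rangle|\le4k\eta'=\eta$. Homogeneity gives the second part of (7). □

*Proof of Theorem 3.* Combine Lemma 11 with Lemma 14 for (a), and with Lemma 12 for (b). In each case $|y_{[T]}-z|\le E$, with $E$ of the stated order. We may take $E\ge\omega+1$. It remains to check the target.

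Write $o(y)=\max_{j\ge1}(y_j-b'T)_+$ and $\Phi(y)=y_0-2o(y)/b'$. The function $\Phi$ is $(3/b')$-Lipschitz. The point $T(f(b'),b'\mathbf 1)$ lies in $Y_{[T]}$, so
$$z_0\ge\Phi(z)\ge Tf(b')-3\omega/b'.$$
Let $y^\circ\in Y_{[T]}$ be within $\omega$ of $z$. Lemma 7 gives
$$Tf(b')-o(y^\circ)/b'\ge\Phi(y^\circ)\ge Tf(b')-6\omega/b'.$$
Hence $o(z)\le7\omega$. Scaling $(f^*,b\mathbf 1)$ by $b'/b$ gives $Tf(b')\ge Tf^*-S/b$, and $b'\ge b/2$.

Real reward is at least recorded reward, and real consumption is at most recorded consumption. So the reward is at least $Tf^*-(S+6\omega)/b-E$, and each consumption is at most $B-S+7\omega+E$. Lemma 7 completes the proof. □

*Proof of Corollary 4.* Let $\widehat Y$ be the given set. After round $t$ the learner knows $Y_{[t]}$. It chooses a compact convex set $\widehat Y_t$ that minimizes $d_H(\widehat Y_t+Y_{[t]},\widehat Y)$. A minimizer exists by the Blaschke selection theorem. The choice $Y_{(t,T]}$ gives distance at most $\omega$. Support functions add, so $d_H(\widehat Y_t,Y_{(t,T]})\le2\omega$. Apply Theorem 3(b) with error $2\omega$ and reserve $S=8E+1$. □

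## F LOWER BOUNDS

*Proof of Theorem 5(a).* Theorem 1 of Besbes et al. (2014) gives dynamic regret $\Omega((mV)^{1/3}T^{2/3})$ for an unconstrained bandit with $m-1$ arms. In our range of $V$, this is $\Omega(\mathcal R)$. In their instances, the best mean has the same value in every round of every instance. Give every arm zero consumption. Then all the sets $Y_t$ coincide. So the discrepancy is zero, and exact forecasts reveal nothing.

For the term $D$, use the pair of Anonymous (2027). One real arm consumes one unit. Its reward is $1/2$ in the first half, and $1/2+\Delta$ or $1/2-\Delta$ afterward, where $\Delta=D/(2T)$. All other arms are null. By Lemma 7, the discrepancy is at most $\Delta T/2\le D$. If the expected first-half spending is $n$, the two regrets are at least $\Delta n$ and $\Delta(B-n)$. One of them is at least $D/8$. The larger of the two lower bounds is $\Omega(\mathcal R+D)$. □

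*Proof of Theorem 5(b).* Put $P=\lfloor\log_2(T/(6\omega))\rfloor$, $n_j=\omega2^{P-j}$ and $a_j=2^{j-P-2}$. Then $n_ja_j=\omega/4$. There is one real arm, and it consumes one unit. For signs $\sigma\in\{\pm1\}^P$, its rewards come in this order:

- First come $T/2$ rounds of reward $1/2$.
- For $j=1,\dots,P$, phase $j$ has $2n_j$ rounds of reward $\frac12+\sigma_ja_j$, then $n_j$ rounds of reward $\frac12-2\sigma_ja_j$.
- All remaining rounds have reward $0$.

The phases use fewer than $3\omega2^P\le T/2$ rounds. Rewards lie in $[0,1]$, and $V\le1+5\sum_{j\le P}a_j\le4$.

*The curves are close.* By duality,
$$\mathrm{LP}_{[T]}(c)=\min_{\lambda\ge0}\Big[\lambda c+\sum_t(\mu_t-\lambda)_+\Big].$$
Write $\lambda=\frac12+x$, and let $[x]_a$ be $x$ clipped to $[-a,a]$. Flipping $\sigma_j$ changes the sum by $\pm n_j([x]_{2a_j}-2[x]_{a_j})$. This change is zero if $|x|\ge2a_j$, and has size at most $n_j|x|$ otherwise. Let $i$ be the first index with $|x|<2a_i$, if there is one. All flips together change the sum by at most $2n_i\cdot2a_i=\omega$. So any two of the curves differ by at most $\omega$.

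*Every scale costs.* Call a round *good* if its reward exceeds $1/2$. The optimum takes every good round and spends the rest of $B=T/2$ in the first half. Let $e_j$ be the amount of good rounds the learner skips in phase $j$, plus the amount of other rounds it takes there. Let $e_{P+1}$ be the budget it has left after phase $P$. Since $a_{P+1}=1/2$, its regret is at least
$$\sum_{j=1}^{P+1}a_je_j\ \ge\ \sum_{j=1}^P\frac{a_j}2\sum_{i=j}^{P+1}e_i.$$

Let $B_j$ be the budget left before phase $j$. Let $M_i\in\{n_i,2n_i\}$ be the number of good rounds in phase $i$. Accounting for the budget gives
$$\sum_{i=j}^{P+1}e_i\ge\Big|B_j-\sum_{i=j}^PM_i\Big|.$$
Draw the signs independently and uniformly. Then $M_j$ is independent of $(B_j,M_{j+1},\dots,M_P)$, so the right side has expectation at least $n_j/2$. The expected regret is at least $\sum_ja_jn_j/4=P\omega/16$. Some choice of signs attains this bound.

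Finally, let $\widehat Y$ be the set $Y_{[T]}$ of one fixed instance. The forecasts built from it in the proof of Corollary 4 have error at most $2\omega$. They depend only on past rounds, so the bound also holds for an algorithm that is given them. □

*Proof of Proposition 6.* There are two real arms. In the first half, both have reward $1/2$ and consumption $1$. In the second half, both have reward $1$; one is free and the other consumes $1$. The sets $Y_t$ do not depend on which arm is free, and $\mathrm{OPT}=3T/4$. In the base instance, arm 1 is the free arm throughout.

Let $X$ be the budget left at time $T/2$. Its law is the same on all such instances. The regret on the base instance is at least $\mathbb EX/2$, so $\mathbb EX\le2\varrho$.

Split the second half into $n=\lceil16\varrho\rceil+8\le T/2$ stretches, each of length at most $T/n$. Choose the free arm of each stretch by an independent fair coin. Then $V\le n$. The first real pull in a stretch costs one unit with conditional probability $1/2$. The second half uses at most $X+1$ units, counting the pull that ends play. So the expected number of stretches with a real pull is at most $4\varrho+2\le n/4$.

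The expected reward is therefore at most $T/4$ in each half. Some outcome of the coins gives regret at least $T/4$. □
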